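# A SHORT PROOF OF A TUCKER-TYPE THEOREM OF THE ALTERNATIVE FOR SUP-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Luu proved a Tucker-type theorem of the alternative for finitely many sup-function inequalities on a closed convex cone in $\mathbb R^n$, under one closedness assumption for each objective. We give a short proof of the full theorem. It rests on a single inequality for a vector of least norm, and quotes no separation, bipolar or Farkas theorem. We also recover their Kuhn-Tucker conditions with positive objective multipliers, under closedness assumptions and the Abadie-type constraint qualification that matches the derivative used.

*Mathematics Subject Classification:* 90C46, 90C29.

*Keywords:* Theorem of the alternative, least-norm point, Kuhn-Tucker conditions, Pareto minimum.

## 1. Introduction

A multiplier rule for a multiobjective program involves every objective only if all the objective multipliers are positive. For linear systems, Tucker's theorem of the alternative [11] provides such multipliers. Nonsmooth programs call for a version in which the linear forms are replaced by suprema of linear forms.

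Maeda [8] obtained positive multipliers for differentiable programs. Ishizuka [4] treated inequalities given by sup-functions. Related results are due to Jiménez and Novo [5], Giorgi, Jiménez and Novo [3], and Luu and Nguyen [7]. The main theorem of Nguyen and Luu [9, Theorem 3.1] extends Ishizuka's alternative to systems with a cone constraint. It allows suprema over arbitrary nonempty subsets of $\mathbb R^n$, provided that certain sets $D_1,\dots,D_p$ are closed.

The proof in [9] uses the convexity of $D_i$ to separate it strongly from the origin. It then extracts four kinds of constraint from the separating inequality. Three of these require sending a coefficient to infinity, and the last also requires the bipolar theorem. The converse uses two theorems on support functions. One can shorten this by quoting a sublinear Farkas lemma or the duality between closed convex sets and support functions, but the separation argument then lies inside the quoted result.

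In this paper we attach to each point of the dual set the weight with which the $i$th objective enters it. These pairs form a convex cone, and $D_i$ is its section at weight one. A shortest vector of that section satisfies one inequality, which contains all the constraints at once. The same inequality gives the bipolar theorem. Thus there is no convexity check for $D_i$, no separating hyperplane, no coefficient tending to infinity and no calculus of support functions. The only existence result needed is that a nonempty closed subset of $\mathbb R^n$ has a point of least norm.

The ingredients are classical. Least-norm proofs of theorems of the alternative are discussed by Dax [1, 2], and Kager [6] ends his proof of Farkas' lemma with the same kind of first-order computation. Our key inequality is a homogeneous form of the usual inequality for a projection. Adding one certificate for each objective goes back to Tucker [11] and is also used in [9]. Our contribution is the arrangement that reduces the theorem of [9] to this one inequality.

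Section 2 fixes notation. Section 3 contains the whole proof of the theorem of the alternative, and Section 4 derives the Kuhn-Tucker conditions.

## 2. Preliminaries

We use the Euclidean norm on $\mathbb R^n$ and write $\mathbb R_+=[0,\infty)$. The symbols cl, co and lin denote closure, convex hull and linear span. A *convex cone* is a nonempty set that is stable under addition and under multiplication by positive scalars. A closed convex cone therefore contains $0$. The polar of a cone $K$ is
$$K^*=\{\xi\in\mathbb R^n:\langle \xi,v\rangle\le 0\ \text{ for all } v\in K\}.$$
For nonempty $X,Y\subset\mathbb R^n$ and $s,t\ge0$, the definitions give
$$\operatorname{co}(sX+tY)=s\operatorname{co}X+t\operatorname{co}Y,\qquad s\operatorname{co}X+t\operatorname{co}X=(s+t)\operatorname{co}X,\qquad \operatorname{cl}X+\operatorname{cl}Y\subset\operatorname{cl}(X+Y).\tag{2.1}$$
Put $I=\{1,\dots,p\}$, $J=\{1,\dots,q\}$ and $L=\{1,\dots,r\}$, where $p\ge1$ and $q,r\ge0$.

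The remaining notions are needed only in Section 4. For $C\subset\mathbb R^n$ and real functions $f_k,g_j,h_l$ on $\mathbb R^n$, consider the program
$$\min\ (f_1(x),\dots,f_p(x))\quad\text{over}\quad M=\{x\in C: g_j(x)\le0\ (j\in J),\ h_l(x)=0\ (l\in L)\}.\tag{VP}$$
A point $\bar x\in M$ is a *local Pareto minimum* if it has a neighbourhood in which no $x\in M$ satisfies $f_k(x)\le f_k(\bar x)$ for all $k$ with at least one strict inequality.

**Definition 2.1.** The contingent cone $T(X;\bar x)$ consists of those $v$ for which there are $t_m\downarrow0$ and $v_m\to v$ with $\bar x+t_mv_m\in X$. The sequential radial cone $Z(X;\bar x)$ consists of those $v$ for which one can take $v_m=v$.

**Definition 2.2.** A function $\varphi$ is Dini (resp. Hadamard) differentiable at $\bar x$ if, for every $v$, the limit
$$D\varphi(\bar x;v)=\lim_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t}\qquad\Big(\text{resp. }\lim_{t\downarrow0,\ u\to v}\frac{\varphi(\bar x+tu)-\varphi(\bar x)}{t}\Big)$$
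exists, possibly with an infinite value. When the second limit exists, it equals the first. The Dini subdifferential is $\partial_D\varphi(\bar x)=\{\xi:\langle\xi,v\rangle\le D\varphi(\bar x;v)\text{ for all }v\}$.

## 3. Theorem of the alternative

The following is [9, Theorem 3.1]. There $K$ is also required to lie in a contingent cone, which plays no role in the result.

**Theorem 3.1.** *Let $A_1,\dots,A_p,B_1,\dots,B_q$ be nonempty subsets of $\mathbb R^n$, and let $K\subset\mathbb R^n$ be a closed convex cone. For $w=(\alpha,\beta)\in\mathbb R_+^p\times\mathbb R_+^q$ put*
$$S(w)=\operatorname{cl}\operatorname{co}\Big(\sum_{k\in I}\alpha_kA_k+\sum_{j\in J}\beta_jB_j\Big)+K^*.$$
*Assume that $D_i=\bigcup\{S(\alpha,\beta):\alpha_i=1\}$ is closed for each $i\in I$. Then the following are equivalent.*

*(i) For no $i\in I$ is there a vector $v\in K$ with*
$$\sup_{a\in A_i}\langle a,v\rangle<0,\qquad \sup_{a\in A_k}\langle a,v\rangle\le0\ \ (k\ne i),\qquad \sup_{b\in B_j}\langle b,v\rangle\le0\ \ (j\in J).\tag{3.1}$$

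*(ii) There are $\lambda_k>0$ $(k\in I)$ and $\mu_j\ge0$ $(j\in J)$ with $0\in S(\lambda,\mu)$.*

Part a) of the next lemma is the key inequality. Part b) is the classical bipolar theorem, which we deduce from it.

**Lemma 3.2.** *a) Let $\Gamma\subset\mathbb R_+\times\mathbb R^n$ be a convex cone, and let $d$ be a point of least norm in its section $\{x:(1,x)\in\Gamma\}$. Then*
$$\langle x,d\rangle\ge s\|d\|^2\qquad\text{for all }(s,x)\in\Gamma.\tag{3.2}$$

*b) If $K\subset\mathbb R^n$ is a closed convex cone, then $K^{**}\subset K$.*

*Proof.* a) For $t>0$ we have $(1+ts,\,d+tx)\in\Gamma$, so $(d+tx)/(1+ts)$ lies in the section. Hence $\|d+tx\|^2\ge(1+ts)^2\|d\|^2$. Subtract $\|d\|^2$, divide by $2t$ and let $t\downarrow0$.

b) Given $v\in K^{**}$, apply a) to $\Gamma=\{(s,sv-u):s\ge0,\ u\in K\}$, whose section is the closed set $v-K$. The pairs $(0,-u)$ give $d\in K^*$. The pair $(1,v)$ then gives $\|d\|^2\le\langle v,d\rangle\le0$. So $0=d\in v-K$. $\square$

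*Proof of Theorem 3.1.* (i) $\Rightarrow$ (ii). By (2.1), and since $K^*$ is a convex cone,
$$S(w)+S(w')\subset S(w+w'),\qquad tS(w)=S(tw)\quad(t>0).\tag{3.3}$$
Fix $i\in I$. By (3.3), the pairs $(\alpha_i,x)$ with $(\alpha,\beta)\ge0$ and $x\in S(\alpha,\beta)$ form a convex cone $\Gamma$. Its section is the nonempty closed set $D_i$. Let $d$ be a point of least norm in $D_i$.

Taking $w$ to be a coordinate vector or zero shows that $\Gamma$ contains $(1,x)$ for $x\in A_i$, and $(0,x)$ for $x$ in any of $A_k$ $(k\ne i)$, $B_j$, $K^*$. So (3.2) says that $v=-d$ satisfies
$$\langle\,\cdot\,,v\rangle\le-\|d\|^2\ \text{ on }A_i,\qquad \langle\,\cdot\,,v\rangle\le0\ \text{ on }A_k\ (k\ne i),\ B_j\text{ and }K^*.$$
In particular $v\in K^{**}\subset K$, and $v$ solves (3.1) unless $d=0$. By (i), $d=0$. That is, $0\in S(w^i)$ for some $w^i\ge0$ whose $i$th coordinate is $1$.

Now (3.3) gives $0\in S(w^1+\dots+w^p)$, and the first $p$ coordinates of this sum are at least $1$.

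(ii) $\Rightarrow$ (i). Suppose that $v\in K$ solves (3.1). The closed half-space
$$\Big\{x:\langle x,v\rangle\le\lambda_i\sup_{a\in A_i}\langle a,v\rangle\Big\}$$
contains $\sum_k\lambda_kA_k+\sum_j\mu_jB_j$ and is stable under adding elements of $K^*$. It therefore contains $S(\lambda,\mu)$. It does not contain $0$, contrary to (ii). $\square$

**Remark 3.3.** a) Closedness was used only to obtain a point of least norm in $D_i$. Conversely, (ii) gives $0\in D_i$ on division by $\lambda_i$. So, with no closedness assumption, (ii) holds if and only if (i) holds and every $D_i$ has a point of least norm.

b) The assumption cannot be omitted for even one index. Take $p=2$, $q=0$, $K=\mathbb R^2$ and $A_2=\{(1,0)\}$, and let $A_1$ be the closed unit disc centred at $(0,1)$. Then $D_1$ is closed. Statement (i) holds, because $\sup_{a\in A_1}\langle a,v\rangle=v_2+\|v\|$ is nonnegative and can vanish only when $v_1=0$. Statement (ii) fails, because $A_1$ meets the horizontal axis only at $0$.

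## 4. Kuhn-Tucker necessary conditions for efficiency

For $\bar x\in M$ put
$$J(\bar x)=\{j\in J:g_j(\bar x)=0\},\qquad Q^i=\{x\in M:f_k(x)\le f_k(\bar x)\text{ for all }k\ne i\}.$$
We treat two settings together.

- **(H)** The functions $f_k$, $g_j$ $(j\in J(\bar x))$ and $h_l$ are Hadamard differentiable at $\bar x$, and $\mathcal T$ stands for $T$.
- **(D)** These functions are Dini differentiable at $\bar x$, and $\mathcal T$ stands for $Z$.

Let $\Lambda$ be the set of $v\in\mathcal T(C;\bar x)$ such that $Df_k(\bar x;v)\le0$, $Dg_j(\bar x;v)\le0$ and $Dh_l(\bar x;v)=0$ for all $k\in I$, $j\in J(\bar x)$ and $l\in L$. The Abadie-type constraint qualification of [7, 9] is
$$\Lambda\subset\bigcap_{i\in I}\mathcal T(Q^i;\bar x).\tag{CQ}$$
This is condition (4.3) of [9] in setting (H), and condition (4.4) of [9] in setting (D).

**Theorem 4.1.** *In setting (H) or (D), let $\bar x$ be a local Pareto minimum of (VP) at which (CQ) holds, and let $K\subset\mathcal T(C;\bar x)$ be a closed convex cone. Let the nonempty sets $F_k,G_j\subset\mathbb R^n$ and the vectors $c_l$ satisfy, for all $v\in\mathbb R^n$, $k\in I$, $j\in J(\bar x)$ and $l\in L$,*
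$$Df_k(\bar x;v)\le\sup_{z\in F_k}\langle z,v\rangle,\qquad Dg_j(\bar x;v)\le\sup_{z\in G_j}\langle z,v\rangle,\qquad Dh_l(\bar x;v)=\langle c_l,v\rangle.\tag{4.1}$$
*Assume that for each $i\in I$ the set*
$$\bigcup_{\alpha,\beta\ge0}\operatorname{cl}\operatorname{co}\Big(F_i+\sum_{k\ne i}\alpha_kF_k+\sum_{j\in J(\bar x)}\beta_jG_j\Big)+\operatorname{lin}\{c_l:l\in L\}+K^*\tag{4.2}$$
*is closed. Then there are $\lambda_k>0$, $\mu_j\ge0$ and $\nu_l\in\mathbb R$ such that $\mu_jg_j(\bar x)=0$ for all $j\in J$ and*
$$0\in\operatorname{cl}\operatorname{co}\Big(\sum_{k\in I}\lambda_kF_k+\sum_{j\in J(\bar x)}\mu_jG_j\Big)+\sum_{l\in L}\nu_lc_l+K^*.\tag{4.3}$$

*Proof.* In Theorem 3.1 take $A_k=F_k$, and let the sets $B$ be the $G_j$ together with the singletons $\{c_l\}$ and $\{-c_l\}$. Since cl co commutes with translations, $D_i$ is the set (4.2). Likewise (ii) is (4.3), with $\nu_l$ the difference of the multipliers of $\{c_l\}$ and $\{-c_l\}$. We put $\mu_j=0$ for $j\notin J(\bar x)$. It remains to check (i).

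Suppose that $v\in K$ solves (3.1). By (4.1), $v\in\Lambda$ and $Df_i(\bar x;v)<0$. By (CQ) there are points $x_m=\bar x+t_mv_m\in Q^i$ with $t_m\downarrow0$ and $v_m\to v$, where $v_m=v$ in setting (D). In either setting,
$$\frac{f_i(x_m)-f_i(\bar x)}{t_m}\longrightarrow Df_i(\bar x;v)<0.$$
Hence $f_i(x_m)<f_i(\bar x)$ for large $m$. Since $x_m\in Q^i$ and $x_m\to\bar x$, this contradicts local Pareto minimality. $\square$

For convex derivatives we obtain [9, Theorem 4.5].

**Corollary 4.2.** *Let $\bar x$ and $K$ be as in the first sentence of Theorem 4.1. Suppose that $Df_k(\bar x;\cdot)$ $(k\in I)$ and $Dg_j(\bar x;\cdot)$ $(j\in J(\bar x))$ are real-valued and convex, and that $Dh_l(\bar x;\cdot)=\langle c_l,\cdot\rangle$ $(l\in L)$. Assume that for each $i\in I$ the cone*
$$L_i=\sum_{k\ne i}\mathbb R_+\partial_Df_k(\bar x)+\sum_{j\in J(\bar x)}\mathbb R_+\partial_Dg_j(\bar x)+\operatorname{lin}\{c_l:l\in L\}+K^*$$
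*is closed. Then the conclusion of Theorem 4.1 holds with $F_k=\partial_Df_k(\bar x)$ and $G_j=\partial_Dg_j(\bar x)$, and with* cl co *omitted from (4.3).*

*Proof.* A finite sublinear function on $\mathbb R^n$ is the support function of its subdifferential at $0$, which is nonempty, compact and convex [10, Theorem 23.4]. So (4.1) holds and cl co is redundant throughout. The set (4.2) equals $\partial_Df_i(\bar x)+L_i$, which is closed as the sum of a compact set and a closed set. $\square$

**Remark 4.3.** a) In [9, Theorem 4.4], $Df_k(\bar x;v)=\inf_{F\in\mathcal F_k}\sup_{z\in F}\langle z,v\rangle$ for a family $\mathcal F_k$ of nonempty sets, and similarly for $g_j$ with a family $\mathcal G_j$. Every choice of $F_k\in\mathcal F_k$ and $G_j\in\mathcal G_j$ then satisfies (4.1). Theorem 4.1 therefore gives the conclusion of that theorem for any choice that makes the sets (4.2) closed. Continuity of the inactive constraints, which is assumed in [9], is not needed.

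b) In the statements of [9, Theorems 4.4 and 4.5], the labels of the two constraint qualifications are interchanged relative to [9, Proposition 4.2], on which the proofs there rest. We have followed that proposition, because both interchanged statements are false. To see this, let $p=1$, $\bar x=0\in\mathbb R^2$ and $P=\{x:x_2=x_1^2\}$.

- Take $C=P$, $f(x)=x_1$, $g(x)=x_1^2$ and $K=T(P;0)=\mathbb R\times\{0\}$. The data are smooth, and the radial qualification holds because $Z(P;0)=\{0\}$.
- Take $C=K=\mathbb R^2$ and $h(x)=x_2-x_1^2$. Let $f=0$ on $P$ and $f(x)=x_1$ off $P$. Then $Df(0;v)=v_1$, and the contingent qualification holds because $T(P;0)=\{v:v_2=0\}$.

In both examples $0$ is a minimum. With $F=\{(1,0)\}$, and with $G=\{0\}$ or $c=(0,1)$ respectively, the set (4.2) is the closed line $\{1\}\times\mathbb R$. Yet (4.3) fails for every $\lambda>0$.
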